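# A Short Proof of the Perturbation Theorem for a Smoothed Exact Penalty Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short direct proof of B. Liu's perturbation theorem for a smoothed $l_p$ penalty algorithm, for $0<p\le 1$ and feasible problems whose objective function is bounded below. One telescoping inequality shows that the smoothing parameters and the constraint violations are both summable. The convergence of the objective values follows at once, as does the optimality of accumulation points when the objective and constraint functions are continuous.

## Keywords

Exact Penalty Function, Smoothing Method, Perturbation Function, Global Convergence

## 1. Introduction

This paper concerns the problem

$$(P)\qquad \min f(x)\quad \text{s.t.}\quad g_j(x)\le 0,\ \ j=1,\dots,m,$$

with $f,g_j:\mathbb R^n\to\mathbb R$. Write $t^+=\max\{t,0\}$ and $g^+(x)=(g_1(x)^+,\dots,g_m(x)^+)$, and let $\|\cdot\|$ be the Euclidean norm. A standard way to remove the constraints is to minimize

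$$f(x)+\beta\Big[\sum_{j=1}^m g_j(x)^+\Big]^p,\qquad \beta>0,\quad 0<p\le 1. \tag{1}$$

The case $p=1$ is the exact penalty function of Zangwill [1].

Since (1) is usually not differentiable, it is often replaced by a smooth approximation. This was done in [2] for the $l_1$ penalty and in [3] [4] for penalties of lower order. Gonzaga and Castillo [5] based an algorithm on a family of smoothings of the $l_1$ penalty, and related algorithms were studied in [6] [7].

Liu [8] treated a family of smoothings of (1) with $0<p<1$, using adaptive rules for the penalty and smoothing parameters. The main result there is the Perturbation Theorem [8, Theorem 3.1]. It identifies the limit of the objective values without any constraint qualification or compactness assumption. Its proof has four stages:

- four properties of the smoothing function are established, two of them uniform limit statements;
- the smoothing parameter is shown by contradiction to tend to zero;
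- a second contradiction argument, which depends on the first, gives asymptotic feasibility;
- the iterates are compared with an auxiliary sequence of nearly optimal points, selected through four sequences of tolerances.

We know of no other proof of this theorem. Dolgopolik's general convergence theorem [9] for penalty and augmented Lagrangian methods takes the decay of infeasibility as a hypothesis, and establishing that decay is the main work here.

In this paper we prove the theorem from the definitions. The idea is to follow a single quantity, the larger of the smoothing parameter and the constraint violation. At each iteration it is at most twice the decrease of a positive monotone sequence, so it is summable. This replaces both contradiction arguments. The uniform limit statements and the auxiliary sequence of points are not needed either.

The other ingredients are known. The comparison with nearly feasible points, the constant $m\psi(1)$ below and the final squeeze come from [8]. Bounding the violation by a negative power of the penalty parameter is a classical device in penalty methods (see [10] for background). Separating the iterations according to how the parameters are updated is familiar from augmented Lagrangian methods, as in [11].

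**Remark 1** Throughout, $0<p\le1$, the problem $(P)$ has a feasible point, and

$$\underline f:=\inf_{x\in\mathbb R^n}f(x)>-\infty. \tag{2}$$

This includes the setting of [8], where in addition $p<1$, $\underline f>0$, and $f,g_j$ are continuously differentiable.

## 2. Estimates for the Smoothed Exact Penalty Functions

Let $\psi:\mathbb R\to[0,\infty)$ satisfy

(a1) $\psi$ is nondecreasing;

(a2) $\psi(t)/t\to1$ as $t\to+\infty$.

An example is $\psi(t)=\log(1+e^t)$. In [8], $\psi$ is also required to be continuously differentiable with $\psi'(0)>0$, which we shall not need. For $\beta,r>0$, the penalty function of [8] is

$$L_p(x,\beta,r)=f(x)+Q(x,\beta,r),\qquad Q(x,\beta,r)=\Big[r\sum_{j=1}^m\psi\Big(\frac{\beta^{1/p}g_j(x)}{r}\Big)\Big]^p\ge0. \tag{3}$$

For $\varepsilon\ge0$, the relaxed feasible set and the perturbation function are

$$\Omega_\varepsilon=\{x\in\mathbb R^n\mid g_j(x)\le\varepsilon,\ j=1,\dots,m\},\qquad \theta_f(\varepsilon)=\inf_{x\in\Omega_\varepsilon}f(x).$$

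The function $\theta_f$ is nonincreasing, and it is finite by Remark 1. Hence $\theta^*=\lim_{\varepsilon\to0^+}\theta_f(\varepsilon)$ exists, and

$$\theta_f(\varepsilon)\le\theta^*\le\theta_f(0)\qquad\text{for all }\varepsilon>0. \tag{4}$$

Each of the two assumptions on $\psi$ gives one estimate.

**Proposition 2.1** There is a constant $T>0$, depending only on $\psi$, such that for all $\beta,r>0$ and $x\in\mathbb R^n$,

(b1) $\displaystyle\inf_{z\in\mathbb R^n}L_p(z,\beta,r)\le\theta^*+[m\psi(1)r]^p$;

(b2) $\beta^{1/p}\|g^+(x)\|\le mTr+2\,Q(x,\beta,r)^{1/p}$.

**Proof.** Put $\delta=r\beta^{-1/p}>0$. For $z\in\Omega_\delta$ we have $g_j(z)/\delta\le1$ for all $j$, so (a1) gives $L_p(z,\beta,r)\le f(z)+[m\psi(1)r]^p$. Taking the infimum over $\Omega_\delta$ and using (4) proves (b1).

By (a2), choose $T>0$ with $t\le2\psi(t)$ for $t\ge T$. Since $\psi\ge0$, we have $t^+\le T+2\psi(t)$ for every real $t$. Take $t=g_j(x)/\delta$, sum over $j$ and multiply by $r$. As $\|g^+(x)\|\le\sum_j g_j(x)^+$, this proves (b2). □

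## 3. The Penalty Algorithm and Its Convergence

The algorithm of [8] is as follows.

**Algorithm 3.1** Step 0. Start with $k=0$ and $\beta_0=r_0=\omega_0=1$.

Step 1. Choose any $x^k$ with

$$L_p(x^k,\beta_k,r_k)\le\inf_{x\in\mathbb R^n}L_p(x,\beta_k,r_k)+\omega_k. \tag{5}$$

Step 2. Put $r_{k+1}=r_k/2$ if $\|g^+(x^k)\|\le r_k$, and $r_{k+1}=r_k$ otherwise. Put $\beta_{k+1}=2\beta_k$ if $\|g^+(x^k)\|>0$, and $\beta_{k+1}=\beta_k$ otherwise.

Step 3. Put $\omega_{k+1}=\omega_k/2$, increase $k$ by one, and go to Step 1.

By (2), the infimum in (5) is finite, so Step 1 can always be carried out. An exact minimizer, when there is one, is an admissible choice.

**Theorem 3.1 (Perturbation Theorem)** Suppose that the assumptions of Remark 1 hold and that $\psi\ge0$ satisfies (a1) and (a2). Then every sequence $\{x^k\}$ produced by Algorithm 3.1 satisfies

1) $\displaystyle\lim_{k\to\infty}f(x^k)=\lim_{\varepsilon\to0^+}\theta_f(\varepsilon)$;

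2) $\displaystyle\lim_{k\to\infty}L_p(x^k,\beta_k,r_k)=\lim_{\varepsilon\to0^+}\theta_f(\varepsilon)$;

3) $\displaystyle\lim_{k\to\infty}Q(x^k,\beta_k,r_k)=0$;

4) $\displaystyle\sum_{k=0}^\infty\max\{r_k,\|g^+(x^k)\|\}<\infty$.

Statements 1)–3) are those of [8, Theorem 3.1]. Statement 4) is additional.

**Proof.** Write $Q_k=Q(x^k,\beta_k,r_k)$ and $\varepsilon_k=\max\{r_k,\|g^+(x^k)\|\}>0$. Since $x^k\in\Omega_{\varepsilon_k}$, (5) and (b1) give

$$\theta_f(\varepsilon_k)\le f(x^k)\le f(x^k)+Q_k\le\theta^*+[m\psi(1)r_k]^p+\omega_k. \tag{6}$$

As $r_k,\omega_k\le1$, it follows that $Q_k\le M:=\theta^*-\underline f+[m\psi(1)]^p+1$. By (b2), with $C=mT+2M^{1/p}$,

$$\|g^+(x^k)\|\le s_k:=C\beta_k^{-1/p}.$$

Both $\{r_k\}$ and $\{s_k\}$ are positive and nonincreasing. Now consider Step 2.

- If $\|g^+(x^k)\|\le r_k$, then $r_k$ is halved, so $\varepsilon_k=r_k=2(r_k-r_{k+1})$.
- If $\|g^+(x^k)\|>r_k$, then $\beta_k$ is doubled, so $s_{k+1}=2^{-1/p}s_k\le s_k/2$. Hence $\varepsilon_k=\|g^+(x^k)\|\le s_k\le2(s_k-s_{k+1})$.

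In both cases

$$\varepsilon_k\le2(r_k+s_k)-2(r_{k+1}+s_{k+1}). \tag{7}$$

Summing over $k$ gives $\sum_k\varepsilon_k\le2(1+C)$, which is 4).

In particular $\varepsilon_k\to0^+$ and $r_k\to0$. Since also $\omega_k=2^{-k}\to0$, both ends of (6) tend to $\theta^*$. This proves 1) and 2), and subtracting them proves 3). □

The second theorem of [8] follows in the usual way.

**Theorem 3.2** Under the assumptions of Theorem 3.1, suppose that $f$ and the $g_j$ are continuous. Then any accumulation point $x^*$ of $\{x^k\}$ solves $(P)$.

**Proof.** By 4), $\|g^+(x^k)\|\to0$, so continuity gives $x^*\in\Omega_0$. By continuity, 1) and (4), $f(x^*)=\theta^*\le\theta_f(0)$, and $\theta_f(0)$ is the optimal value of $(P)$. □

**Remark 2** The limit $\theta^*$ can be smaller than the optimal value. For $n=m=1$, $f(x)=1+e^{-x^2}$ and $g_1(x)=x^2e^{-x^2}$, we have $\theta_f(0)=2$ and $\theta_f(\varepsilon)=1$ for all $\varepsilon>0$. This is why the proof of (b1) uses $\Omega_\delta$ with $\delta>0$, and not only feasible points.

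**Remark 3** Lemma 3.2 of [8] asserts that, for each $\varepsilon>0$ and all large $k$, every $\varepsilon$-minimizer of $L_p(\cdot,\beta_k,r_k)$ lies in $\Omega_\varepsilon$. This can fail when $\beta_k$ stays bounded. Take

$$n=m=1,\qquad p=\tfrac12,\qquad f\equiv1,\qquad g_1(x)=x^2,\qquad \psi(t)=\log(1+e^t).$$

The exact minimizers $x^k=0$ give $\beta_k=1$ and $r_k=2^{-k}$, and

$$L_p(2,1,r_k)-L_p(0,1,r_k)=[r_k\psi(4/r_k)]^{1/2}-[r_k\log2]^{1/2}\to2.$$

Thus $x=2$ is a $3$-minimizer for all large $k$, although $g_1(2)=4>3$. The theorems of [8] are unaffected, because they need the conclusion only for the iterates. For the iterates it follows from 4).

## 4. Conclusions

For a feasible problem with objective bounded below, the Perturbation Theorem of [8] comes down to the chain (6) and the telescoping inequality (7). The first bounds the penalty term and encloses the objective values. The second uses the update rules to close the gap between the two ends of that chain. The proof uses no differentiability, covers $p=1$ together with $0<p<1$, and shows in addition that the constraint violations and the smoothing parameters are summable.

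## References

[1] Zangwill, W.I. (1967) Non-Linear Programming via Penalty Functions. *Management Science*, **13**, 344-358.

[2] Pinar, M.C. and Zenios, S.A. (1994) On Smoothing Exact Penalty Functions for Convex Constrained Optimization. *SIAM Journal on Optimization*, **4**, 486-511.

[3] Wu, Z.Y., Bai, F.S., Yang, X.Q. and Zhang, L.S. (2004) An Exact Lower Order Penalty Function and Its Smoothing in Nonlinear Programming. *Optimization*, **53**, 51-68.

[4] Meng, Z.Q., Dang, C.Y. and Yang, X.Q. (2006) On the Smoothing of the Square-Root Exact Penalty Function for Inequality Constrained Optimization. *Computational Optimization and Applications*, **35**, 375-398.

[5] Gonzaga, C.C. and Castillo, R.A. (2003) A Nonlinear Programming Algorithm Based on Non-Coercive Penalty Functions. *Mathematical Programming*, **96**, 87-101.

[6] Liu, B.Z., Wang, C.Y. and Zhao, W.L. (2012) On the Convergence of a Smooth Penalty Algorithm without Computing Global Solutions. *Journal of Applied Mathematics*, **2012**, Article ID 620949.

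[7] Wang, C.Y., Zhao, W.L., Zhou, J.C. and Lian, S.J. (2013) Global Convergence and Finite Termination of a Class of Smooth Penalty Function Algorithms. *Optimization Methods and Software*, **28**, 1-25.

[8] Liu, B.Z. (2021) A New Unified Path to Smoothing Nonsmooth Exact Penalty Function for the Constrained Optimization. *Open Journal of Optimization*, **10**, 61-70.

[9] Dolgopolik, M.V. (2024) A Universal Convergence Theorem for Primal-Dual Penalty and Augmented Lagrangian Methods. arXiv:2412.14269.

[10] Fiacco, A.V. and McCormick, G.P. (1968) *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York.

[11] Birgin, E.G. and Martínez, J.M. (2019) Complexity and Performance of an Augmented Lagrangian Algorithm. arXiv:1907.02401.
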